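# From Weak to Uniform Stability in Transductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak transductive stability was introduced to cover algorithms that are not uniformly stable. We ask how many additional labels a uniformly stable algorithm needs in order to reproduce the predictions of a weakly stable one. Suppose that an algorithm uses $m$ binary labels and, under every labeling of the full sample, has weak stability $O(1/m)$ with failure probability $o(1/(m\ln m))$. We show that its predictions can be reproduced to any fixed accuracy, with uniform stability $O(1/m)$, from $O(m)$ labels. The corresponding guarantee for subsampling takes order $m^2$ labels. With $q$ possible labels we obtain uniform stability $O(1/m')$ from $m'=O(m\ln q)$ labels, and we prove that this order is optimal. In induction the factor $\ln q$ disappears. Finally, with binary labels and any fixed multiple of the original budget, weak stability $O(\ln m/m)$ does not yield even uniform stability $m^{-0.01}$.

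## 1 Introduction

A *transductive* learner sees a full sample of $m+u$ points, receives the labels of a random $m$-subset, and predicts the remaining labels [21]. El-Yaniv and Pechyony [12] defined two kinds of stability for such a learner. *Uniform stability* bounds the effect of every exchange of a training point with a test point. *Weak stability* allows a small fraction of the exchanges to exceed the bound. Their weak stability bound attains the usual rate when the typical effect is $O(1/m)$ and the exceptional fraction is $O(1/m^2)$. In their experiments, good weak stability coexisted with accurate predictions and good uniform stability did not.

This leaves open whether weak stability permits predictions that *no* uniformly stable algorithm can make. An unstable algorithm might have a stable substitute that behaves almost identically. The difficulty in building one is that the exceptional exchanges depend on the labeling, most of which is hidden. One substitute has to serve all labelings while reading only its training labels.

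We study this question for algorithms that are weakly stable under every labeling of a fixed full sample. The assumption is suggested by the stability estimates in [12], which take the worst case over the unobserved labels.

Our main result is that, at the rate $O(1/m)$ and for any fixed accuracy, a constant factor more binary labels suffices. The proof shows that the gradients of the expected prediction, viewed as a function of the labeling, form a class of complexity $O(m)$.

We complement this with two lower bounds. The first shows that without enough additional labels, almost all of the stability can be lost. The second shows that with $q$ possible labels the budget must grow by a factor of order $\ln q$, matching our upper bound. We then prove that no such factor arises in induction.

## 2 Related Work

Uniform stability is due to Bousquet and Elisseeff [3]. The resulting inductive error bounds were sharpened in [13, 4], and a last logarithmic factor was recently removed [19]. Weak stability originates with Kutin and Niyogi [17]. Cortes et al. [8] extended the transductive theory to regression and showed that several common algorithms are not uniformly stable. These works analyze a given algorithm rather than replace it.

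The standard way to stabilize an algorithm is to draw $m'>m$ labels and average its predictions over all $m$-subsets. This guarantees uniform stability $2m/m'$, which is $O(1/m)$ only when $m'=\Omega(m^2)$. Soloff et al. [20] prove stronger guarantees for bagging, but for an average-case notion of stability. Dagan and Feldman [9] construct uniformly stable learners for VC classes.

Under one fixed distribution, a function that is Lipschitz on a large set can be replaced by a Lipschitz extension [7]. On the hypercube it is enough that few edges violate the Lipschitz condition [5]. In our setting, a replacement made separately for each labeling would depend on the hidden labels and would not be a learning algorithm.

The result closest in spirit is that of Blanc and Valiant [2]. They convert robustness against oblivious corruption into robustness against adaptive corruption, using a sample size polynomial in the original one and in the logarithm of the domain size. Our hypothesis is different, and our sample size is linear.

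We borrow several ideas. Low-complexity gradients were exploited by Chatterjee and Dembo [6] for large deviations. Counting the labelings of a sample is a classical device in learning under a known distribution [1]. Our algorithm uses McShane's extension formula [18]. Our lower bounds hide a bit in parities of shares, as in private circuits [16].

## 3 Problem Setup and Preliminaries

We identify the full sample with $[n]$, where $n=m+u$ and $u\ge m\ge2$. Labels belong to a set $\mathcal Y$ of size $q\ge2$, and a *labeling* is a vector $y\in\mathcal Y^n$. The setting of [12] is $q=2$.

An algorithm $\mathcal A$ with *budget* $m$ assigns a soft prediction $\mathcal A_{S,y}(x)\in[-1,1]$ to each $x\in[n]$. Here $S$ is an $m$-subset, and the prediction depends on $y$ only through $y|_S$. For $i\in S$ and $j\notin S$ we write $S^{ij}\triangleq S\setminus\{i\}\cup\{j\}$. A *random exchange* $(S,i,j)$ is uniform among all such triples.

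**Definition 1 (Stability Under Every Labeling).** *$\mathcal A$ has weak stability $(\beta_1,\delta)$ if for every $y\in\mathcal Y^n$ and every $x$,*

$$\mathbf P_{S,i,j}\left\{|\mathcal A_{S,y}(x)-\mathcal A_{S^{ij},y}(x)|>\beta_1\right\}\le\delta .\tag{1}$$

*It has uniform stability $\beta$ if it has weak stability $(\beta,0)$.*

Condition (1) follows from condition (27) of [12], imposed for every labeling with $\delta_1^a=0$ and $\delta_1^b=\delta$. For an example, consider a normalized weighted vote of the training labels, as in equation (40) of [12]. If the weights lie in $[0,1]$ and have mean $\Omega(1)$, then (1) holds with $\beta_1=O(1/m)$ and $\delta=e^{-\Omega(m)}$. The uniform stability of such a vote may be constant.

**Definition 2 (Simulation).** *An algorithm $\mathcal B$ with budget $m'<n$ is an $\epsilon$-simulator of $\mathcal A$ if for every $y$ and $x$,*

$$\mathbf E_{S,T}\,|\mathcal A_{S,y}(x)-\mathcal B_{T,y}(x)|\le\epsilon ,$$

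*where $S$ and $T$ are independent uniform subsets of sizes $m$ and $m'$.*

Independence is only a convention. Our proofs apply to any coupling of $S$ and $T$, including $T=S$ when $m'=m$. The margin loss $\ell_\gamma$ of [12] is $1/\gamma$-Lipschitz. Hence the expected margin losses of $\mathcal A$ and $\mathcal B$ differ by at most $\epsilon/\gamma$ at every point.

If $\mathcal B$ has uniform stability $\beta$, then changing one training label changes a prediction by at most $2\beta$. Indeed, we can exchange the point out, relabel it, and exchange it back.

We use five standard facts.

* **(F1)** Take $r$ functions from $[n]$ to $[-b,b]$ and average each over a uniform $k$-subset. The largest absolute deviation of these averages from their means has expectation at most $b\sqrt{2\ln(2r)/k}$. This follows from Hoeffding's exponential moment bound for sampling without replacement [14].
* **(F2)** Every $f$ satisfies $\operatorname{Var}f(S)\le\frac{mu}{2n}\,\mathbf E\,(f(S)-f(S^{ij}))^2$, since the exchange walk has spectral gap $n/(mu)$ [10].
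* **(F3)** Given pairwise disjoint sets, let $X$ count those contained in $S$. By negative association, Chernoff's bounds apply [11]. If $\mathbf EX\ge\mu$, then $\mathbf P\{X\le(1-\theta)\mu\}\le e^{-\theta^2\mu/2}$ for $\theta\in(0,1)$. If $\mathbf EX\le\mu$, then $\mathbf P\{X\ge2\mu\}\le e^{-\mu/3}$.
* **(F4)** If each exchange changes $f$ by at most 1, then $\mathbf P\{f(S)\le\mathbf Ef-s\}\le e^{-s^2/(2m)}$ for $s>0$ [12, Lemma 2].
* **(F5)** There is an absolute $\lambda\in(0,1]$ such that for every even $N\ge4$, some simple 3-regular graph on $N$ vertices has second eigenvalue at most $3(1-\lambda)$. In a $D$-regular graph on $N$ vertices with second eigenvalue at most $D(1-\lambda)$, at least $\lambda D|X|(N-|X|)/N$ edges leave any vertex set $X$ [15].

## 4 Uniformly Stable Simulation

Let $\mathcal A$ have weak stability $(\beta_1,\delta)$. We construct the simulator separately at each point, so we fix $x$ and omit it from the notation. Set

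$$M(y)\triangleq\mathbf E_S\,\mathcal A_{S,y},\qquad \Delta\triangleq4m\delta\ln(e/\delta),$$

with $\Delta=0$ if $\delta=0$.

Consider a training set $S$ with labels $z\in\mathcal Y^S$, and a point $i\in S$. For $j\notin S$ and $a\in\mathcal Y$, let $D_{S,i,z}(j,a)$ be the change in the prediction when $i$ is replaced by the point $j$ with label $a$. Let $g_{S,i,z}(j,a)$ be this number clipped to $[-\beta_1,\beta_1]$. For $j\in S$ set $g_{S,i,z}(j,a)=0$.

A labeling and a labeled sample define linear functionals on functions $g:[n]\times\mathcal Y\to\mathbb R$:

$$\nu_y(g)\triangleq\frac1n\sum_{j=1}^ng(j,y_j),\qquad \nu_{T,y}(g)\triangleq\frac1{|T|}\sum_{j\in T}g(j,y_j).$$

We compare such functionals in the seminorm

$$\|\nu\|\triangleq2m\,\mathbf E_{S,i}\max_{z\in\mathcal Y^S}|\nu(g_{S,i,z})| .\tag{2}$$

This seminorm is determined by $\mathcal A$ and does not involve the true labeling. The next two lemmas show that it controls $M$, and that a sample of size $O(m\ln q)$ approximates the labeling in it.

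**Lemma 1.** *For all labelings $y,y'$, we have $|M(y')-M(y)|\le\|\nu_{y'}-\nu_y\|+\Delta$.*

**Proof:** For $t\in[0,1]$, let $\xi_1,\dots,\xi_n$ be independent Bernoulli($t$) variables. Set $Y_j=y'_j$ if $\xi_j=1$ and $Y_j=y_j$ otherwise. The polynomial $F(t)\triangleq\mathbf E\,M(Y)$ satisfies $F(0)=M(y)$, $F(1)=M(y')$ and

$$F'(t)=\sum_{j=1}^n\mathbf E\left\{M(Y^{j\leftarrow y'_j})-M(Y^{j\leftarrow y_j})\right\},$$

where the superscript resets one label.

Only training sets containing $j$ contribute to the $j$th term, and they have total probability $m/n$. In a random exchange, $j$ is uniform on $[n]$. Given $j$, the set $S^{ij}$ is uniform among the $m$-sets containing $j$. Subtracting $\mathcal A_{S,Y}$ from both predictions therefore gives

$$F'(t)=m\,\mathbf E_{S,i,j,Y}\left\{D_{S,i,Y|_S}(j,y'_j)-D_{S,i,Y|_S}(j,y_j)\right\}.\tag{3}$$

We now replace $D$ by $g$. The variable $\xi_j$ is independent of $(S,i,j,Y|_S)$. When $\xi_j=1$, the first term in (3) equals $\mathcal A_{S^{ij},Y}-\mathcal A_{S,Y}$. Applying (1) to each value of $Y$, we get

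$$t\cdot\mathbf P\left\{|D_{S,i,Y|_S}(j,y'_j)|>\beta_1\right\}\le\delta .$$

The same inequality holds for the second term with $1-t$ in place of $t$. Also $|D-g|\le2$, and $D=g$ whenever $|D|\le\beta_1$. The replacement thus changes $\int_0^1F'(t)\,dt$ by at most

$$4m\int_0^1\min\{1,\delta/t\}\,dt=\Delta .$$

After the replacement, averaging over the $u$ choices of $j$ turns (3) into

$$\frac{mn}{u}\,\mathbf E_{S,i,Y}\,(\nu_{y'}-\nu_y)(g_{S,i,Y|_S}).$$

Since $n/u\le2$, this has absolute value at most $\|\nu_{y'}-\nu_y\|$ for every $t$. $\square$

**Lemma 2.** *For every $y$ and a uniform $m'$-subset $T$,*

$$\mathbf E_T\|\nu_{T,y}-\nu_y\|\le4m\beta_1\sqrt{\frac{m\ln q}{m'}} .$$

**Proof:** For fixed $(S,i)$, the maximum in (2) ranges over $q^m$ functions $j\mapsto g_{S,i,z}(j,y_j)$, each bounded by $\beta_1$. Apply (F1), use $\ln(2q^m)\le2m\ln q$, and average over $(S,i)$. $\square$

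**Theorem 1.** *Let $\mathcal A$ have budget $m$ and weak stability $(\beta_1,\delta)$. For every $m'<n$, it has an $\epsilon$-simulator with budget $m'$ and uniform stability $4m\beta_1/m'$, where*

$$\epsilon=4m\beta_1\sqrt{\frac{m\ln q}{m'}}+\beta_1\sqrt m+\sqrt{2m\delta}+4m\delta\ln\frac e\delta .\tag{4}$$

**Proof:** Let $\mathcal B_{T,y}$ be the number

$$\min_{y'\in\mathcal Y^n}\left\{M(y')+\|\nu_{T,y}-\nu_{y'}\|\right\}\tag{5}$$

clipped to $[-1,1]$. It depends on $y$ only through $y|_T$, so $\mathcal B$ is an algorithm with budget $m'$.

An exchange in $T$ changes each $\nu_{T,y}(g_{S,i,z})$ by at most $2\beta_1/m'$. By the triangle inequality for (2), it changes (5) by at most $4m\beta_1/m'$. Clipping preserves this bound.

Write $W=\|\nu_{T,y}-\nu_y\|$. The choice $y'=y$ shows that (5) is at most $M(y)+W$. For any $y'$, Lemma 1 gives

$$M(y')+\|\nu_{T,y}-\nu_{y'}\|\ge M(y)-\Delta-\|\nu_{y'}-\nu_y\|+\|\nu_{T,y}-\nu_{y'}\|\ge M(y)-\Delta-W .$$

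Hence $|\mathcal B_{T,y}-M(y)|\le W+\Delta$, and Lemma 2 bounds $\mathbf EW$.

Finally, (1) and (F2) give $\operatorname{Var}\mathcal A_{S,y}\le\frac m2(\beta_1^2+4\delta)$. Therefore $\mathbf E|\mathcal A_{S,y}-M(y)|\le\beta_1\sqrt m+\sqrt{2m\delta}$. Adding the two estimates proves (4). $\square$

Suppose that $\beta_1=L/m$ for a constant $L$, and that $\delta=o(1/(m\ln m))$. This includes the value $\delta=O(1/m^2)$ used in [12]. The last three terms of (4) then tend to zero. For any fixed $\epsilon$ and all large $m$, we obtain uniform stability $4L/m'$ with

$$m'=O\!\left(L^2m\ln q/\epsilon^2\right),\tag{6}$$

provided the full sample contains more than $m'$ points.

A simple example shows what the hypotheses contribute. Let $q=2$, and fix a block of $kn/m$ points, where $k\ge1$. Let $\mathcal A$ output $1$ if it sees a positive label in the block, and $-1$ otherwise. Compare the all-negative labeling with the labeling that is positive exactly on the block. The two means of $\mathcal A$ differ by at least $2(1-1/e)$. Those of an algorithm with uniform stability $\beta$ differ by at most $2\beta km'/m$. Every $\frac14$-simulator therefore has $\beta\ge m/(4km')$.

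For $k=1$ this algorithm has weak stability $(0,2/m)$. So our requirement on $\delta$ is necessary up to the logarithm. For $k=3\ln m$ it satisfies (1) with $\beta_1=0$ and $\delta\le2/m^3$ under the two labelings in question. So stability only under the labelings of interest is not enough.

## 5 Lower Bounds

### 5.1 Voting with Consistency Checks

Both lower bounds use the following scheme. The full sample contains $N$ disjoint *groups* of equal size. The labels in each group determine a sign, called its *secret*. There is also a family of *checks*. A check is a set of points together with a condition on their labels.

Let $v(S,y)\in\{-1,0,1\}$ be the sign of the sum of the secrets of the groups contained in $S$. Let $V(S,y)$ be the largest number of pairwise disjoint violated checks contained in $S$. Given $\tau>0$, the algorithm predicts at every point

$$\mathcal A_{S,y}\triangleq v(S,y)\cdot\max\{0,\,1-V(S,y)/\tau\}.\tag{7}$$

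Call a labeling *mixed* if each sign is the secret of at least $N/4$ groups. Let $\kappa$ be the expected number of groups contained in $S$. The vote may rest on few groups, but the checks will silence the algorithm whenever the vote could be close.

**Lemma 3.** *Suppose that $\mathbf P\{V(S,y)<\tau\}\le\rho$ for every mixed $y$. Then (7) has weak stability $(1/\tau,\delta)$ with $\delta=2\rho+4e^{-\kappa/24}$.*

**Proof:** Both $S$ and $S^{ij}$ are uniform. If $y$ is mixed, both predictions vanish with probability at least $1-2\rho$.

Otherwise some sign $s$ is the secret of more than $3N/4$ groups. By (F3), the probability that $S$ contains at most $\kappa/2$ of them is at most $e^{-\kappa/24}$. The probability that it contains at least $\kappa/2$ of the other groups is at most $e^{-\kappa/12}$. Thus both votes equal $s$ with probability at least $1-4e^{-\kappa/24}$. On this event the predictions differ by at most $1/\tau$, since an exchange changes $V$ by at most 1. $\square$

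For $s=\pm1$, let $\mu_s$ be a distribution on labelings that violate no check and have all secrets equal to $s$. We say that $R\subseteq T$ *hides the secret* if $y|_{T\setminus R}$ has the same law under $\mu_{+1}$ and $\mu_{-1}$.

**Lemma 4.** *Let $\mathcal B$ have budget $m'$ and uniform stability $\beta$, and let $R(T)$ hide the secret for each $m'$-set $T$. For each $T$, the predictions of $\mathcal B$ under $\mu_{+1}$ and $\mu_{-1}$ can be coupled to differ by at most $2\beta|R(T)|$. If $\delta\le1/2$ in Lemma 3 and $\mathcal B$ is a $\frac12$-simulator of (7), then*

$$\beta\ge\frac1{4\,\mathbf E|R(T)|}.$$

**Proof:** Couple the two labelings so that they agree on $T\setminus R(T)$. Changing the remaining training labels one at a time proves the first claim.

Under $\mu_s$, algorithm (7) outputs $s$ unless $S$ contains no group, in which case it outputs $0$. The latter event has probability at most $e^{-\kappa/24}\le1/4$. Hence $s\,\mathbf E\mathcal A\ge3/4$, and so $s\,\mathbf E\mathcal B\ge1/4$. The two means of $\mathcal B$ differ by at least $1/2$ and by at most $2\beta\,\mathbf E|R(T)|$. $\square$

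### 5.2 Binary Labels

**Theorem 2.** *Fix $K\ge1$ and $\eta\in(0,1)$, and let $q=2$. For all large $m$ there are $n=O(m)$ and an algorithm with budget $m$ and weak stability*

$$\left(O(\ln m/m),\ \exp(-m^{\eta/3})\right)$$

*for which no $\frac12$-simulator with budget at most $Km$ has uniform stability $m^{-\eta}$. The implied constants depend only on $K$ and $\eta$.*

**Proof:** Choose a constant $p\in(0,1/4)$ so small that $8Kp\le(p/2)^{1-\eta/2}$. Set

$$w=\left\lfloor\frac{(1-\eta/2)\ln m}{\ln(2/p)}\right\rfloor .$$

Let $N$ be the largest even integer with $n\triangleq5Nw/2\le m/p$. For large $m$ we have $p\le m/n\le2p$ and $N=\Theta(m/\ln m)$.

Let $H$ be a 3-regular graph on $N$ vertices as in (F5). Let $\Gamma$ be the Cartesian product of $H$ with the cycle $C_w$. It is 5-regular and has $n$ edges. These edges are our points, and their labels are signs.

The groups are the $N$ copies of $C_w$, and the secret of a group is the product of its labels. Each edge of $H$ and each edge of $C_w$ together determine a square in $\Gamma$. These squares are the checks. A square is violated if the product of its four labels is $-1$.

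*Weak stability.* Let $y$ be mixed. By (F5), at least $\lambda N/2$ edges of $H$ join groups with different secrets. Since $H$ is 3-regular, they include a matching of size at least $\lambda N/10$. Multiplying the label products of the $w$ squares over an edge of $H$ gives the product of the two secrets. So there is a violated square over every edge of the matching, and these squares are disjoint.

Each square lies in $S$ with probability at least $(p/2)^4$. With $\tau=\lambda N(p/2)^4/20$, (F3) gives $\mathbf P\{V<\tau\}\le e^{-\tau/4}$. Moreover,

$$\kappa\ge N(p/2)^w\ge Nm^{-1+\eta/2}=\Omega(m^{\eta/2}/\ln m).$$

Since $\tau=\Theta(m/\ln m)$, Lemma 3 gives the stated weak stability.

*Hiding the secret.* Fix one edge of $C_w$, and call its $N$ copies the *seam*. To sample from $\mu_s$, assign independent uniform signs $\phi$ to the vertices of $\Gamma$. Label each edge by the product of the signs at its ends, and multiply the seam labels by $s$. A square has zero or two seam edges, so no check is violated. Every secret equals $s$.

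Let $R(T)$ consist of the first edges of all trails of $w$ distinct edges in $T$. A cycle of $\Gamma$ with an odd number of seam edges projects to a closed walk that uses every edge of $C_w$ an odd number of times. Such a cycle has length at least $w$, so it cannot lie in $T\setminus R(T)$.

It follows that there are vertex signs $\psi$ whose product across an edge of $T\setminus R(T)$ is $-1$ exactly when that edge is in the seam. The substitution $\phi\mapsto\phi\psi$ shows that $R(T)$ hides the secret.

There are at most $2n\,4^{w-1}$ trails of length $w$, and each lies in $T$ with probability at most $(m'/n)^w$. For $m'\le Km$ we obtain

$$\mathbf E|R(T)|\le2m'\left(\frac{4m'}n\right)^{w-1}\le2Km\,(8Kp)^{w-1}=O\!\left(m^{1-(1-\eta/2)^2}\right)=o(m^\eta).$$

Lemma 4 completes the proof. $\square$

For $K=1$, the theorem separates the two notions of stability almost as far as possible on the same training set. It also shows that the ratio $m'/m$ in (6) cannot be bounded independently of $L$.

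### 5.3 Larger Label Sets

**Theorem 3.** *There are absolute constants $c,L>0$ with the following property. For every integer $1\le d\le cm/\ln m$, set $q=2^{3d+1}$ and $n=24dm$. There is an algorithm with budget $m$ and weak stability $(L/m,\,m^{-2})$ such that every $\frac12$-simulator with budget $m'$ and uniform stability $\beta$ satisfies*

$$\beta\ge\frac{12\,d\,m}{(m')^2}.$$

*In particular, $\beta=O(1/m')$ requires $m'=\Omega(m\ln q)$.*

**Proof:** Take a 3-regular graph on $12m$ vertices as in (F5). Replace each vertex by $d$ copies and each edge by a complete bipartite graph. The resulting graph $H$ is $3d$-regular and has $N=12dm$ vertices. Its eigenvalues are $d$ times the original ones, together with zeros, so the second is at most $3d(1-\lambda)$.

Place a group of two points at each vertex of $H$. Call two points adjacent if their groups are adjacent. The label of a point $a$ consists of a sign $\sigma(a)$ and a sign $r(a,b)$ for each adjacent point $b$, subject to

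$$r(a,b)\,r(a,b')=\sigma(a)\quad\text{for each adjacent group }\{b,b'\}.\tag{8}$$

Each point has $2^{3d+1}$ possible labels. The secret of a group $\{a,a'\}$ is $\sigma(a)\sigma(a')$. The checks are the adjacent pairs $\{a,b\}$, with the condition $r(a,b)=r(b,a)$.

*Weak stability.* Consider two adjacent groups. By (8), the product of the four signs $r(a,b)$ from the first group to the second is the secret of the first. If the two secrets differ, one of the four checks is therefore violated. By (F5), a mixed labeling violates at least $\lambda dN/2=6\lambda d^2m$ checks.

Put $p=m/n=1/(24d)$. A check lies in $S$ with probability at least $p^2/2$. Its two points have at most $12d$ other neighbors. Given that the check lies in $S$, none of these neighbors does, with probability at least $1-12dp=1/2$. Checks that are isolated in this sense are disjoint. Hence, for mixed $y$,

$$\mathbf EV\ge6\lambda d^2m\cdot p^2/4=\lambda m/384 .$$

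With $\tau=\lambda m/768$, (F4) gives $\mathbf P\{V<\tau\}\le e^{-\tau^2/(2m)}$. Also $\kappa\ge Np^2/2=m/(96d)$. For sufficiently small $c$, Lemma 3 gives weak stability $(L/m,m^{-2})$ with $L=768/\lambda$.

*Hiding the secret.* Let $Z$ contain exactly one point of each group. Negate $\sigma(a)$ for $a\in Z$, and negate $r(a,b)$ for adjacent $a,b\in Z$. This map preserves (8) and all checks, negates every secret, and changes no label outside $Z$.

Let $\mu_s$ be uniform on the labelings with no violated check and all secrets equal to $s$. The labeling with all signs positive qualifies for $s=1$, and the map above is a bijection between the two supports. Consequently, $\mu_{+1}$ and $\mu_{-1}$ have the same marginal on any set containing no whole group.

We may thus form $R(T)$ by taking one point from each group contained in $T$. Then

$$\mathbf E|R(T)|\le N(m'/n)^2=\frac{(m')^2}{48dm},\tag{9}$$

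and Lemma 4 gives the result. $\square$

Theorems 1 and 3 thus determine the budget needed for stability $O(1/m')$. It is $\Theta(m\ln q)$ in the worst case, for $\ln q$ up to order $m/\ln m$.

The same construction also separates the two notions in terms of test error, if labels may carry annotations in addition to a class.

**Corollary 1.** *Let $d$ and $n$ be as in Theorem 3, and let $\gamma\in(0,1]$. There are a finite label set, whose elements consist of a binary class and an annotation, and a distribution on labelings with the following properties. Some algorithm with budget $m$ and weak stability $(L/m,m^{-2})$ has expected margin loss at most $m^{-2}$ on the test set. Every algorithm with budget $m'$ and uniform stability $\beta$ has expected margin loss on the test set at least*

$$\frac12-\frac{\beta\,(m')^2}{48\,\gamma\,dm}.$$

**Proof:** Give each point $x$ an independent uniform class $s_x$. For each $x$, independently draw a labeling $y^{(x)}\sim\mu_{s_x}$. The annotation of a point $a$ is the list $(y^{(x)}_a)_{x\in[n]}$.

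To predict at $x$, apply (7) to the $x$th entries of the annotations. Condition (1) holds by Theorem 3. The prediction equals $s_x$ unless $S$ contains no group, which has probability at most $m^{-2}$.

For the lower bound, fix $T$, a point $x\notin T$, and all $(s_{x'},y^{(x')})$ with $x'\ne x$. As in Lemma 4, the predictions at $x$ given $s_x=\pm1$ can be coupled to differ by at most $2\beta|R(T)|$. Every $b$ satisfies $\ell_\gamma(b,1)+\ell_\gamma(b,-1)\ge1$. The conditional expected loss is therefore at least $1/2-\beta|R(T)|/\gamma$. Now average and use (9). $\square$

Take $d$ of order $m/\ln m$ and $\gamma$ fixed. The weakly stable algorithm is then almost perfect with $m$ labels. Every algorithm with uniform stability $O(1/m')$ has margin loss at least $1/2-o(1)$ as long as $m'=o(m^2/\ln m)$.

## 6 Comparison with Induction

Let $\mathcal Z$ be a finite set of labeled examples, of arbitrary size. Let a symmetric function $\mathcal A:\mathcal Z^m\to[-1,1]$ be the prediction at a fixed point. The inductive analogue of (1) is the following condition. Under every distribution $P$ on $\mathcal Z$, replacing one example of an i.i.d. sample by a fresh one changes $\mathcal A$ by more than $\beta_1$ with probability at most $\delta$.

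**Theorem 4.** *Under this condition, for every $m'\ge m$ there is a function $\mathcal B:\mathcal Z^{m'}\to[-1,1]$ that changes by at most $2m\beta_1/m'$ when any one example is replaced, and that satisfies, for every $P$,*

$$\mathbf E_{S\sim P^m,\,T\sim P^{m'}}|\mathcal A(S)-\mathcal B(T)|\le\frac{2m^2\beta_1}{m'}+3\beta_1\sqrt m+\sqrt{2m\delta}+2\Delta .$$

**Proof:** Let $M(P)=\mathbf E_{S\sim P^m}\mathcal A(S)$. Let $D_S(z)$ be the change in $\mathcal A$ when the first example of $S$ is replaced by $z$, and let $g_S$ be $D_S$ clipped to $[-\beta_1,\beta_1]$.

For $Q_t=(1-t)P+tQ$ we have $\frac d{dt}M(Q_t)=m\,\mathbf E_{S\sim Q_t^m}(Q-P)(D_S)$. Since $tQ\le Q_t$ and $(1-t)P\le Q_t$, the clipping argument of Lemma 1 gives

$$\left|M(Q)-M(P)-m\int_0^1\mathbf E_{S\sim Q_t^m}(Q-P)(g_S)\,dt\right|\le\Delta .\tag{10}$$

In particular, $|M(Q)-M(P)|\le m\beta_1\|Q-P\|_1+\Delta$.

Let $P_T$ be the empirical distribution of $T$, and define

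$$\mathcal B(T)=\min_Q\left\{M(Q)+m\beta_1\|Q-P_T\|_1\right\}.$$

This function takes values in $[-1,1]$, has the stated stability, and lies within $\Delta$ of $M(P_T)$.

Apply (10) with $Q=P_T$ and average over $T$. A sample $S\sim Q_t^m$ can be generated by reading at most $m$ entries of $T$, at indices chosen independently of $T$. Given these indices and $S$, every unread entry has law $P$. Hence $|\mathbf E(P_T-P)(g_S)|\le2\beta_1m/m'$, and

$$|\mathbf E\,\mathcal B(T)-M(P)|\le2m^2\beta_1/m'+2\Delta .$$

The Efron–Stein inequality gives $\operatorname{Var}\mathcal B\le2m^2\beta_1^2/m'\le2m\beta_1^2$ and $\operatorname{Var}\mathcal A\le\frac m2(\beta_1^2+4\delta)$. The triangle inequality completes the proof. $\square$

The size of $\mathcal Z$ plays no role here, because an empirical distribution is itself an input to which the stability assumption applies. In transduction a labeled sample is not a labeling of the full sample. Theorem 3 shows that this difference cannot be removed by a better proof.

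## 7 Concluding Remarks

For binary transduction at the rate $O(1/m)$, weak stability under every labeling saves at most a constant factor in labels over uniform stability, at any fixed accuracy. With $q$ labels the factor is of order $\ln q$. With the budget held fixed, the two notions can be almost as far apart as possible.

Three limitations remain. The simulator (5) minimizes over all labelings, and we do not know an efficient substitute. We have not determined the optimal dependence on $L/\epsilon$ in (6). Finally, our hypothesis is imposed at each point $x$. The parameter $\delta_1^a$ of [12] also permits a few unstable points whose location depends on the labeling, and Theorem 1 does not cover that case.
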